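\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title[Controllability of the history of a heat equation with delay]{Approximate controllability to trajectories of the history of a semilinear heat equation with delay: the Keller--Osserman threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the heat equation with a delayed nonlinearity $f(y(t-r))$ and a control acting on a non-dense open subset of a bounded smooth domain. The value of the solution at one instant is known to be approximately controllable whatever the growth of $f$. We study the whole history segment, which is the state of the system. Let $f(s)=\pm sH(\log|s|)$ for large $|s|$, with a regularly varying profile $H$ and up to a relative error $O(\log^{-\nu}|s|)$, $\nu>1/2$. We prove that every bounded history can be steered, in large time, arbitrarily close to every bounded trajectory if and only if $\int^\infty|sf(s)|^{-1/2}ds=\infty$. In that case any exponential rate of convergence can be achieved. Otherwise some histories grow at least exponentially under every control. The threshold does not depend on the sign, the delay or the dimension. For $f(s)=\pm|s|^{\beta-1}s$, $\beta>1$, and bounded controls, the unavoidable growth is doubly exponential in $L^{\beta+1}$.
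\end{abstract}

\maketitle

\section{Introduction}
The state of a differential equation with delay $r>0$ is the history of the solution over the last $r$ units of time. For linear equations, the control of this state has been studied since the 1970s, see \cite{MT}. For linear heat equations with a delayed potential and a localized control, null controllability was obtained in \cite{ABDM} when the delayed coefficient decays suitably at the final time, and rapid stabilization was obtained in \cite{MWY}.

For semilinear equations, much of the literature concerns only the present value of the solution. Leiva, Zouhair, Entekhabi and Delgado \cite{LZED} proved that this value is approximately controllable for a heat equation with delay, memory and non-instantaneous impulses. In the spirit of \cite{BG}, they correct the solution during a final interval shorter than $r$. On that interval the delayed term is already known, so its growth plays no role, and they conclude that controllability is robust under delays. However, the correction may make the solution very large just before the final time, and this excursion returns through the nonlinearity one delay later. It is therefore natural to ask whether the robustness extends to the state.

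We study this question for the system
\begin{equation}\label{sys}
\begin{cases}
y_t-\Delta y=f(y(t-r,x))+\mathbf 1_\theta u&\text{in }(0,\infty)\times\Omega,\\
y=0&\text{on }(0,\infty)\times\partial\Omega,\\
y=h&\text{in }[-r,0]\times\Omega.
\end{cases}
\end{equation}
Here $\Omega\subset\R^n$, $n\ge1$, is a bounded connected smooth domain, and $\theta\subset\Omega$ is open and nonempty, with $\Omega\setminus\overline\theta\ne\emptyset$.

For asymptotically odd nonlinearities of regular growth, in the sense of hypothesis \eqref{F} below, we give a necessary and sufficient condition. The history is approximately controllable to bounded trajectories, in large time, exactly when the integral of Keller and Osserman \cite{K,O} diverges:
\begin{equation}\label{KO}
\int^\infty\frac{ds}{\sqrt{|sf(s)|}}=\infty .
\end{equation}
For $f(s)=c\,s\log^p(2+|s|)$, $c\neq0$, $p\ge0$, this means $p\le2$, whatever the sign and size of $c$. When \eqref{KO} fails, no control can even keep the solution bounded for all histories. To our knowledge, neither direction was known for superlinear delayed terms.

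Without delay, Fern\'andez-Cara and Zuazua \cite{FZ} proved global null controllability for $f(s)=o(|s|\log^{3/2}|s|)$, and gave an even counterexample for each $p>2$. For the odd family above, null controllability was recently proved for $1<p<2$ by Le Balc'h \cite{LB}, and for $p=2$ by Chorfi, Et-tahri and Maniar \cite{CEM}. For $p>2$ the problem without delay depends on the sign. If $c<0$, all uncontrolled solutions decay. The case $c>0$ is left open in \cite{CEM}, and in dimension one even $f(s)=s^3$ is globally controllable from the boundary \cite{LW}. Our negative results are local, so they apply to boundary controls too. They show that in the dissipative case and in the cubic case every positive delay destroys global stabilizability.

In the positive direction we use an idea of \cite{LB}, which is to evaluate the nonlinear coefficient on the Carleman weight. As in \cite{CEM}, we absorb the resulting potential by a pointwise comparison. Their weights cannot be used here. They vanish at a final time, whereas a delayed solution has to be followed forever, and the delayed potential is a large weighted shift, which is far from normal. We construct a weight on the half-line for which the self-commutator of this shift is small. In the negative direction, the usual test function method is not available, because $f$ changes sign and the control can create oscillations. We prove that the frequency of the solution cannot catch up with its amplitude. The argument is a localized, discrete form of the logarithmic convexity method of Agmon and Nirenberg \cite{AN}.

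The paper is organized as follows. Section \ref{s2} contains the hypotheses and the main theorem. Sections \ref{s3} and \ref{s4} treat the linear and the semilinear system under \eqref{KO}. Section \ref{s5} gives the obstructions, and Section \ref{s6} lists two open problems.

\section{Abstract Formulation of the Problem}\label{s2}
We write $P=\partial_t-\Delta$, $P^*=-\partial_t-\Delta$ and $q=2+4/n$. Histories belong to
\[
\mathcal H=C([-r,0];L^2(\Omega))\cap L^\infty((-r,0)\times\Omega),
\]
and controls belong to $L^2_{\rm loc}([0,\infty);L^2(\Omega))$. The function $f$ is locally Lipschitz and $f(0)=0$.

\begin{df}
A \emph{profile} is a nondecreasing $C^2$ function $H:\R\to(0,\infty)$, constant on $(-\infty,0]$, such that, as $\xi\to\infty$,
\[
\xi H'(\xi)/H(\xi)\to p\in[0,\infty),\qquad \xi^2H''(\xi)/H(\xi)=O(1).
\]
\end{df}

Our hypothesis is that, for a profile $H$, a sign $\kappa=\pm1$ and some $\nu\in(1/2,1)$,
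\begin{equation}\label{F}\tag{F}
f(s)=\kappa\,sH(\log|s|)\big(1+O(\log^{-\nu}|s|)\big)\quad\text{as }|s|\to\infty .
\end{equation}
Then \eqref{KO} is equivalent to $\int^\infty H(\xi)^{-1/2}d\xi=\infty$. This holds if $p<2$ and fails if $p>2$. For $H(\xi)=\xi^2\log^b\xi$ it holds exactly when $b\le2$.

The energy space $L^\infty_tL^2_x\cap L^2_tH^1_{0}$ is embedded in $L^q_{t,x}$, and $|f(s)|\le C(1+|s|^{q/2})$. Hence, by solving successively on $[jr,(j+1)r]$, we obtain a unique global solution $y\in C([-r,\infty);L^2(\Omega))$ of \eqref{sys}, which lies in the energy space on each $(0,T)$.

\begin{df}
A \emph{bounded trajectory} is a solution $Y\in L^\infty((-r,\infty)\times\Omega)$ of \eqref{sys}, for some history and some control $\bar u$. The history of \eqref{sys} is \emph{approximately controllable to trajectories} if for all such $Y$, all $h\in\mathcal H$ and all $\varepsilon>0$ there are a time $T>0$ and a control such that
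\[
\max_{T-r\le t\le T}\|y(t)-Y(t)\|_{L^2(\Omega)}<\varepsilon .
\]
\end{df}

\begin{thm}\label{main}
Under \eqref{F}, the following statements are equivalent.
\begin{itemize}
\item[a.] Condition \eqref{KO} holds.
\item[b.] The history of \eqref{sys} is approximately controllable to trajectories.
\item[c.] For every bounded trajectory $Y$, every $h\in\mathcal H$ and every $\gamma>0$, some control gives $\sup_{t\ge0}e^{\gamma t}\|y(t)-Y(t)\|_{L^2(\Omega)}<\infty$.
\item[d.] For every $h\in\mathcal H$, some control gives
$\liminf_{t\to\infty}\|y\|_{L^2((t-r,t)\times\Omega)}<\infty$.
\end{itemize}
Suppose that \eqref{KO} fails, and let $h_0\in C^2([-r,0]\times\overline\Omega)$ be not identically zero on $(-r,0)\times(\Omega\setminus\overline\theta)$. Then, for $h=\alpha h_0$ with $|\alpha|$ large, every control gives
\begin{equation}\label{growth}
\|y\|_{L^2((t-r,t)\times\Omega)}\ge e^{t/(2r)}\quad\text{for all }t\ge0 .
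\end{equation}
\end{thm}

\section{Controllability of the Linear Equation}\label{s3}
In Sections \ref{s3} and \ref{s4} we fix $\gamma>0$, $\kappa=\pm1$ and a profile with $\int^\infty H^{-1/2}=\infty$, so that $p\le2$. Integrals and norms are taken on $(0,\infty)\times\Omega$, and $w^+(t)=w(t+r)$. There are two large parameters, $\lambda$ and then $L\ge L(\lambda)$. The constants $C$ depend on neither of them, and $C_\lambda$ does not depend on $L$.

Put $K(\xi)=\xi+\sqrt{H(\xi)}$ for $\xi\ge1$. Both when $p<2$ and when $p=2$, we have $\xi K'/K\to1$ and $\xi^2K''/K=O(1)$. Moreover $\int^\infty d\xi/K=\infty$ by Cauchy's condensation test, because $\sum_j\min\{1,2^jH(2^j)^{-1/2}\}=\infty$. Therefore the solution of
\[
\Phi'=K(\Phi),\qquad\Phi(0)=L,
\]
exists on $[0,\infty)$. This is where \eqref{KO} is used.

Fix a nonempty open set $\theta_0\Subset\theta$. By \cite[Lemma 1.1]{FI} there is $\psi\in C^2(\overline\Omega)$ with $\psi>0$ in $\Omega$, $\psi=0$ on $\partial\Omega$, and $N:=|\nabla\psi|^2>0$ on $\overline\Omega\setminus\theta_0$. Define
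\[
\ell(x)=\Phi(\lambda\psi(x)),\qquad k=K(\ell),\qquad\Gamma=\lambda^2k^2\ell^{-1/2}.
\]
For large $L$ we have $L\le\ell\le k\le\ell^2$. Since $K^2/\xi$ is eventually increasing,
\begin{equation}\label{Hb}
H(\xi)\le Ck^2,\qquad H'(\xi)\le Ck^2/\ell\qquad\text{for }\xi\le3\ell .
\end{equation}
Next let
\[
R(s)=\frac1{2r}\int_0^s\log(1+\xi^{-2})\,d\xi,\qquad
\chi(t)=\Big(\frac r{2t}-1\Big)_+^4 .
\]
With a small $\delta>0$ depending only on $r$, and with $s=(t+1)/(\delta\ell)$, the weights and the potential are
\[
V=\ell+\delta\ell R(s)-\gamma t,\qquad
W=V-\chi(t)\big(2e^{\lambda\max\psi}-e^{\lambda\psi}\big),\qquad
a=\kappa H(V).
\]
The term containing $R$ switches the conjugated delay coefficient
\[
b_0=a\,e^{V-V^+}
\]
on slowly. We regard $W$ as a function of $(t,\psi)$, and set $\tau=W_\psi$ and $\sigma=W_{\psi\psi}$. Thus $\nabla W=\tau\nabla\psi$ and $\nabla\tau=\sigma\nabla\psi$.

\begin{lem}\label{weights}
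For $\lambda\ge1$ and $L\ge L(\lambda)$ the following hold.
\begin{itemize}
\item[a.] $\ell\le V+\gamma t\le2\ell$, $\ V_t\ge-\gamma$, $\ |\nabla V|\le C\lambda k$ and $\sqrt\sigma\,\tau e^W\le C\Gamma e^V$.
\item[b.] $1\le\tau\le C\sigma/\lambda$, $\ |\sigma_\psi|+|\tau_t|\le C\sigma\tau/\lambda$ and $\sigma^2+W_t^2+|\sigma_t|\le C\sigma\tau^2/\lambda$.
\item[c.] For $t\ge r/2$, $\ W=V$, $\ \tau\asymp\lambda k$, $\ \sigma\asymp\lambda^2k^2/\ell$ and $|\tau_t|\le C\lambda k/\ell$.
\item[d.] $|b_0|\le Ck^2\min\{1,s\}$, $\ |\partial_tb_0|\le Ck^2/\ell$ and $|\nabla b_0|\le C\lambda k^3/\ell$.
\end{itemize}
\end{lem}

\begin{proof}
The function $R$ is bounded, increasing and concave, and $R''=-1/(rs(1+s^2))$. Regarding $V$ as a function of $(t,\ell)$, we have
\[
V_\ell=1+\delta(R-sR'),\qquad \ell V_{\ell\ell}=\delta s^2R'',\qquad V_t=R'(s)-\gamma .
\]
Also $\ell^2V_{\ell\ell\ell}$, $\ell V_{t\ell}$ and $\ell^2V_{t\ell\ell}$ are bounded, and $|V_t|\le C\log\ell$. Fix $\delta$ so that $\delta R\le1$ and $|\ell V_{\ell\ell}|\le1/4$. Then $1\le V_\ell\le2$. Since $\partial_\psi=\lambda k\partial_\ell$ and $k/(2\ell)\le K'(\ell)\le2k/\ell$, we find
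\begin{gather*}
V_\psi\asymp\lambda k,\qquad V_{\psi\psi}\asymp\lambda^2k^2/\ell,\qquad|V_{\psi\psi\psi}|\le C\lambda^3k^3/\ell^2,\\
|V_{t\psi}|\le C\lambda k/\ell,\qquad|V_{t\psi\psi}|\le C\lambda^2k^2/\ell^2 .
\end{gather*}
This proves (c). With $\zeta=\chi e^{\lambda\psi}$ we have
\[
\tau=V_\psi+\lambda\zeta\ge\lambda L,\qquad\sigma=V_{\psi\psi}+\lambda^2\zeta,\qquad W\le V-\zeta .
\]
This gives (a), together with $\tau\le C\sigma/\lambda$, $\sigma\le C\tau^2/L$ and $|\sigma_\psi|\le C\sigma\tau/L$. From $|\chi'|\le C(1+\chi)^{5/4}$ we get $|W_t|+|\tau_t|\le C_\lambda\tau^{5/4}$ and $|\sigma_t|\le C\sigma+C_\lambda\tau^{5/4}$. So (b) holds for $L\ge L(\lambda)$.

For (d), write $b_0=\kappa e^{\gamma r}H(V)\varrho$, where $\varrho=\exp\big(-\int_t^{t+r}R'(s(t'))\,dt'\big)$. Since $R'$ decreases and $e^{-rR'(s)}\le\min\{1,s\}$, we have $\varrho\le C\min\{1,s\}$. Since $|R''(s)|\le1/(rs)$, it follows that
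\[
|\varrho_t|\le\frac{C\varrho}{s\ell}\le\frac C\ell,\qquad|\varrho_\ell|\le\frac C\ell,\qquad\varrho|V_t|\le C .
\]
Now (d) follows from \eqref{Hb}.
\end{proof}

A \emph{test function} is a smooth function $\varphi$ on $[0,\infty)\times\overline\Omega$ that vanishes on $\partial\Omega$ and for large $t$. Put $\mathcal L^*\varphi=P^*\varphi-a\varphi^+$.

\begin{lem}\label{carleman}
For $\lambda\ge\lambda_0$, $L\ge L(\lambda)$ and every test function $\varphi$,
\[
\iint\sigma\tau^2e^{2W}\varphi^2\le C\iint e^{2W}|\mathcal L^*\varphi|^2+C\iint\mathbf 1_\theta\,\sigma\tau^2e^{2W}\varphi^2 .
\]
\end{lem}

\begin{proof}
Let $w=e^W\varphi$, which vanishes to infinite order at $t=0$, and let
\[
I=\iint\sigma(\tau^2w^2+|\nabla w|^2).
\]
Take a smooth function $\vartheta(t)\in[0,1]$, equal to $0$ for $t\le r$ and to $1$ for $t\ge2r$. Set $b=\vartheta b_0$ and
\[
Sw=-\Delta w-\tau^2Nw,\qquad Aw=-w_t+2\tau\nabla\psi\cdot\nabla w+2\sigma Nw,\qquad Bw=bw^+ .
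\]
Then
\[
e^W\mathcal L^*\varphi=(S+A-B)w+(W_t+\Delta W-2\sigma N)w-(ae^{W-W^+}-b)w^+ .
\]
The last coefficient vanishes for $t\ge2r$, and it is $O(k^2/\ell)$ by Lemma \ref{weights}(d). Hence the last two terms have squared norm at most $CI/\lambda$. It therefore suffices to prove
\begin{equation}\label{goal}
I\le C\|(S+A-B)w\|^2+C\iint\mathbf 1_\theta\,\sigma\tau^2w^2 .
\end{equation}
With $B_\pm=(B\pm B^*)/2$, where $B^*w=(bw)(t-r)$, we start from
\[
\|(S+A-B)w\|^2\ge2\langle(S-B_+)w,(A-B_-)w\rangle .
\]

\emph{The local terms.} Let $\mathbf n$ be the outer normal. Integrating by parts and using Lemma \ref{weights}(b), we obtain, up to errors $O(I/\lambda)$,
\begin{align*}
\langle-\Delta w,Aw\rangle&=\iint\big(2\sigma(\nabla\psi\cdot\nabla w)^2+(2-1)\sigma N|\nabla w|^2\big)
-\int_0^\infty\!\!\!\int_{\partial\Omega}\tau\,\partial_{\mathbf n}\psi\,|\partial_{\mathbf n}w|^2,\\
\langle-\tau^2Nw,Aw\rangle&=\iint(3-2)\sigma\tau^2N^2w^2 .
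\end{align*}
The errors are integrals of $O(\tau)|\nabla w|^2$, $2w\nabla(\sigma N)\cdot\nabla w$ and $O(\tau^3+\tau|\tau_t|)w^2$. The boundary term is nonnegative because $\partial_{\mathbf n}\psi\le0$.

\emph{The delayed terms.} We have the identities
\begin{align*}
4\langle B_+w,B_-w\rangle&=\iint\big(b(t-r)^2-b(t)^2\big)w^2,\\
2\langle Sw,B_-w\rangle&=\iint\Big(\nabla b\cdot(w^+\nabla w-w\nabla w^+)+bN\big((\tau^+)^2-\tau^2\big)ww^+\Big),\\
2\langle Aw,B_+w\rangle&=\iint\big(b_t-2\dv(b\tau\nabla\psi)+2bN(\sigma+\sigma^+)\big)ww^+\\
&\quad+2\iint b(\tau^+-\tau)\,w\,\nabla\psi\cdot\nabla w^+ .
\end{align*}
Only times $t\ge r$ occur here. For such times $\tau^+\asymp\tau$ and $\sigma^+\asymp\sigma$, and Lemma \ref{weights}(c),(d) gives
\[
|b|\le\frac{C\tau^2}{\lambda^2},\qquad|b_t|\le\frac{C\sigma}{\lambda^2},\qquad
|\nabla b|+|b|\,|\tau^+-\tau|\le\frac{C\sigma\tau}{\lambda^2},
\]
as well as $|b(t-r)^2-b(t)^2|\le Ck^4/\ell\le C\sigma\tau^2/\lambda^4$. So all three expressions are $O(I/\lambda)$.

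Since $N$ is bounded below outside $\theta_0$, for large $\lambda$ we get
\[
I\le C\|(S+A-B)w\|^2+C\iint\mathbf 1_{\theta_0}\,\sigma(\tau^2w^2+|\nabla w|^2).
\]
Finally, multiply $(S+A-B)w$ by $\vartheta_1^2\sigma w$, where $\vartheta_1\in C_c^\infty(\theta)$ equals $1$ on $\theta_0$, and integrate by parts. We have $|\sigma_t|+\sigma^2\le C\sigma\tau^2$, $|\nabla\sigma|\le C\sigma\tau$ and $|b|\le C\tau^2$. Thus Young's inequality bounds $\iint\vartheta_1^2\sigma|\nabla w|^2$ by the right side of \eqref{goal}. This proves \eqref{goal}.
\end{proof}

Put $\|F\|_*=\|e^{-V}F/\Gamma\|_{L^2}$. Let $\mathcal F$ be the Hilbert space of functions $F$ that vanish for $t<r/2$ and satisfy $\|F\|_*<\infty$.

\begin{lem}\label{linear}
For $\lambda\ge\lambda_0$ and $L\ge L(\lambda)$ there is a linear map $F\mapsto(z,u)$, defined on $\mathcal F$, such that
\begin{equation}\label{lin}
Pz=(az)(t-r)+F+\mathbf 1_\theta u,\qquad z|_{\partial\Omega}=0,\qquad z=0\text{ for }t\le0 .
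\end{equation}
The function $v=e^{-V}z$ satisfies
\[
\|v\|_{L^2}+\|u\|_*\le C\|F\|_*,\qquad
\|k^{-2}v\|_{L^\infty_tL^2_x\cap L^2_tH^1_0}+\|k^{-2}v\|_{L^q}\le C_\lambda\|F\|_* .
\]
\end{lem}

\begin{proof}
By Lemmas \ref{weights}(c) and \ref{carleman}, $\iint F\varphi$ is a linear functional of norm at most $C\|F\|_*$ of the pair $(e^W\mathcal L^*\varphi,\mathbf 1_\theta\sqrt\sigma\tau e^W\varphi)\in L^2\times L^2$. Let $(v_1,v_2)$ be its Riesz representative in the closure of the space of these pairs. Put $z=e^Wv_1$ and $u=-\sqrt\sigma\tau e^Wv_2$. Then
\[
\iint z\,\mathcal L^*\varphi=\iint(F+\mathbf 1_\theta u)\varphi
\]
for all test functions. Thus $z$ solves \eqref{lin} by transposition, and it is the energy solution because the right side is in $L^2$. The first estimate follows from $W\le V$ and Lemma \ref{weights}(a).

Let $U=V+2\log k$ and $\tilde v=e^{-U}z=k^{-2}v$. Then
\[
\frac12\frac d{dt}\int_\Omega\tilde v^2+\int_\Omega|\nabla\tilde v|^2
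=\int_\Omega(|\nabla U|^2-U_t)\tilde v^2+\int_\Omega\tilde v\,e^{-U}Pz .
\]
Here $|\nabla U|^2-U_t\le C_\lambda k^2$. Moreover $\|e^{-U}Pz\|_{L^2}\le C_\lambda\|F\|_*$, because $|a|\le Ck^2$, $\Gamma\le\lambda^2k^2$ and $V(t-r)-V(t)\le\gamma r$. Integration in time gives the energy bound, and the $L^q$ bound follows from it.
\end{proof}

\section{Approximate Controllability of the Semilinear System}\label{s4}
The next theorem needs less than \eqref{F}. With $H\equiv1$, it also covers every locally Lipschitz $f$ with $f(s)=O(|s|\log^{3/2}|s|)$.

\begin{thm}\label{pos}
Let $H$ be a profile with $\int^\infty H^{-1/2}=\infty$. Assume that
\begin{equation}\label{F2}
|f(s)-\kappa sH(\xi)|\le C|s|\,\frac{H(\xi)+\xi^2}{\sqrt\xi}\qquad\text{for }\xi=\log|s|\ge1 .
\end{equation}
Then for every bounded trajectory $Y$, every $h\in\mathcal H$ and every $\gamma>0$, there is a control $u$ with $e^{\gamma t}(u-\bar u)\in L^2((0,\infty)\times\theta)$ and $\sup_{t\ge0}e^{\gamma t}\|y(t)-Y(t)\|_{L^2(\Omega)}<\infty$.
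\end{thm}

\begin{proof}
In this proof the constants may also depend on $f$, $h$ and $Y$.

Let $y^0$ be the uncontrolled solution with history $h$. It is bounded on $[-r,r]\times\Omega$ by the maximum principle. Take a smooth $\chi_0(t)$, equal to $1$ for $t\le r/2$ and to $0$ for $t\ge r$, and put $\widetilde Y=\chi_0y^0+(1-\chi_0)Y$. This function is bounded and has history $h$. Its defect
\[
F_0=f(\widetilde Y(t-r))+(1-\chi_0)\mathbf 1_\theta\bar u-P\widetilde Y
\]
is bounded and vanishes for $t\notin[r/2,2r]$. Hence $\|F_0\|_*\le Ce^{-L}$.

Define
\[
E(z)=f(\widetilde Y+z)-f(\widetilde Y)-az .
\]
If $(z,u)$ solves \eqref{lin} with $F=F_0+E(z)(t-r)$, then $y=\widetilde Y+z$ solves \eqref{sys} with control $(1-\chi_0)\bar u+u$. So we look for a fixed point of
\[
\mathcal T(F)=F_0+E(z)(t-r),
\]
where $z$ is given by Lemma \ref{linear}.

Let $\|F\|_*\le1$ and $v=e^{-V}z$. By \eqref{F2}, the boundedness of $\widetilde Y$ and the local Lipschitz property of $f$,
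\begin{equation}\label{Eb}
|E(z)|\le|z|\,\big|H(\log|z|)-H(V)\big|+C|z|\frac{K(\xi)^2}{\sqrt\xi},\qquad\xi=\max\{1,\log|z|\}.
\end{equation}
Fix $m$ with $m(q-2)/2\ge2+4q$, and let $\mathbf e=e^{-V}|E(z)|/\Gamma$. Where $|v|\le\ell^m$, we have $\log|z|\le3\ell$, so the last term of \eqref{Eb} is at most $C|z|k^2/\sqrt\ell$. We distinguish three cases.

\emph{Case 1: $\ell^{-m}\le|v|\le\ell^m$.} By \eqref{Hb},
\[
|H(\log|z|)-H(V)|\le Ck^2\ell^{-1}\log\ell .
\]
Thus $\mathbf e\le C\lambda^{-2}|v|$.

\emph{Case 2: $|v|<\ell^{-m}$.} If $t>2\ell/\gamma$, then $V<0$ and $|z|<1$. The first term of \eqref{Eb} vanishes, and again $\mathbf e\le C\lambda^{-2}|v|$. If $t\le2\ell/\gamma$, then $|E(z)|\le Ck^2|z|$, so $\mathbf e\le C\lambda^{-2}\ell^{1/2-m}$. The integral of $\mathbf e^2$ over this last region is at most $C\lambda^{-4}$.

\emph{Case 3: $|v|>\ell^m$.} Now $|E(z)|\le C|z|K(2\ell+\log|v|)^2\le C|z|k^2\log^4|v|$. Using $k\le\ell^2$ and the choice of $m$, we obtain
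\[
\mathbf e^2\le C\ell v^2\log^8|v|\le C\ell^{1-m(q-2)/2}|v|^q\le C\ell^{-1}|k^{-2}v|^q .
\]

By Lemma \ref{linear}, the three cases give $\|E(z)\|_*^2\le C\lambda^{-4}+C_\lambda/L$. Since $V_t\ge-\gamma$,
\[
\|\mathcal T(F)\|_*\le Ce^{-L}+e^{\gamma r}\big(C\lambda^{-4}+C_\lambda/L\big)^{1/2}.
\]
Choose $\lambda$, and then $L$, so that $\mathcal T$ maps the closed unit ball of $\mathcal F$ into itself.

This ball is compact and metrizable in the weak topology. If $F_j\rightharpoonup F$ in it, then $z_j\to z$ in $L^2((0,T)\times\Omega)$ for each $T$, by the Aubin--Lions lemma. Along a subsequence of any given subsequence, $\mathcal T(F_j)\to\mathcal T(F)$ almost everywhere, and hence weakly, because the sequence is bounded. So $\mathcal T$ is weakly continuous, and the Schauder--Tychonoff theorem gives a fixed point.

With $\lambda$ and $L$ now fixed, $k^2e^V$ and $\Gamma e^V$ are $O(e^{-\gamma t})$. The estimates of Lemma \ref{linear} give the conclusion.
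\end{proof}

\begin{rmq}
Theorem \ref{pos} remains true if a memory term $\int_0^tM(t,s)g(y(s-r))\,ds$, as in \cite{LZED}, is added to \eqref{sys}. We need $|M(t,s)|\le Ce^{-\gamma'(t-s)}$ with $\gamma'>\gamma$, and $g$ locally Lipschitz with $g(s)=O(|s|\log^{3/2}|s|)$. Indeed, $F_0$ still vanishes for $t<r/2$ and is $O(e^{-\gamma't})$. The difference $g(\widetilde Y+z)-g(\widetilde Y)$ is bounded by the last term of \eqref{Eb}. Finally, the memory integral is bounded for $\|\cdot\|_*$, uniformly in $\lambda$ and $L$, because $e^{-V(t)}\le e^{\gamma(t-s)}e^{-V(s)}$ for $s\le t$.
\end{rmq}

\section{Lack of Controllability of the Semilinear System}\label{s5}
Let $Q\subset\R^{1+n}$ be an open ball with centre $X_0$ and radius $\rho$, and let
\[
d=1-|(t,x)-X_0|^2/\rho^2 .
\]
In this section integrals are over $Q$, and $D$ is the space-time gradient. The space $W^{2,1}_\varkappa(Q)$ consists of the functions with $y,y_t,\nabla y,\nabla^2y\in L^\varkappa(Q)$. We study sequences satisfying
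\begin{equation}\label{seq}
y_0=\alpha h_0,\qquad Py_{j+1}=f(y_j)\ \text{ in }Q\quad(j\ge0),
\end{equation}
where $h_0\in C^2(\overline Q)$ and $h_0\not\equiv0$. No boundary condition is imposed, so each $y_{j+1}$ is determined only up to a solution of the heat equation.

Assume first that \eqref{F} holds and \eqref{KO} fails. Then $p\ge2$, and
\[
J(\xi)=\int_\xi^\infty H^{-1/2}
\]
is finite and tends to $0$. For large $\xi$, the function $H(\xi)/\xi$ increases, $H(X\xi)\le X^{p+1}H(\xi)$ for $X\ge1$, and $\xi^2\le H(\xi)\le\xi^{p+1}$. The lower bound comes from $\xi/(2\sqrt{H(\xi)})\le J(\xi/2)$.

Take $L_*$ large, put $\eta=J(L_*)$, and define $\phi\ge0$ on $Q$ by
\[
J(L_*+\phi)=\eta\,d .
\]
Then $\phi\to\infty$ at $\partial Q$, and $D\phi=-\eta\sqrt{H(L_*+\phi)}\,Dd$. For $L\ge L_*$ we now write $\ell=L+\phi$ and $a=H(\ell)$. Differentiating once more, and using the monotonicity of $H$ and $H/\xi$, we get
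\begin{equation}\label{phi}
|D\phi|\le C\eta\sqrt a,\qquad|D^2\phi|\le C\eta\,a/\ell,\qquad\ell\le\sqrt a .
\end{equation}
Here and below $C$ is independent of $L_*$ and $L$.

Let $P_\phi=e^{-\phi}Pe^\phi=S+A$ and $P_\phi^*=S-A$, where now
\[
S=-\Delta-|\nabla\phi|^2+\phi_t,\qquad A=Z-\Delta\phi,\qquad Z=\partial_t-2\nabla\phi\cdot\nabla .
\]
We apply these operators to $v=e^{-\phi}y$ with $y\in W^{2,1}_2(Q)$. All coefficients grow at most polynomially in $\phi$. Hence a cut-off in $\phi$ shows that integrations by parts produce no boundary terms. Set
\[
\mathcal N_L(v)=\iint av^2,\qquad\mathcal M_L(v)=\iint\frac{|P_\phi v|^2}a,\qquad\mathcal M^*_L(v)=\iint\frac{|P_\phi^*v|^2}a .
\]
Note that $\mathcal N_L$ increases with $L$ and $\mathcal M_L$ decreases with $L$.

\begin{lem}\label{normal}
If $L_*$ is large enough, the following hold.
\begin{itemize}
\item[a.] For $L\ge L_*$, $\ \|v/a\|_{H^1(Q)}^2\le C(\mathcal M_L(v)+\mathcal N_L(v))$.
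\item[b.] Let $L\ge L_*+1$ and $\mu\in[1/20,1]$. If $\mathcal M_{L-1}(v)\le\mu^2\mathcal N_{L-1}(v)$, then $\mathcal M_L^*(v)\le\mu^2\mathcal N_L(v)$.
\end{itemize}
\end{lem}

\begin{proof}
Put
\[
\mathcal E=\iint\frac{|Sv|^2+|Av|^2+a|\nabla v|^2+a^2v^2}{a\ell},\qquad
\mathcal D=\iint\frac1\ell\Big(\frac{|P_\phi v|^2}a+av^2\Big).
\]
Let $\omega$ be either $1/a$ or $1/(a\ell)$. Integration by parts gives
\begin{align*}
\iint\omega\,Sv\,Av=\iint\Big(&-\omega\Delta\phi\,vSv+\omega\phi_tvZv+(\nabla\omega\cdot\nabla v)Zv-2\omega\nabla^2\phi(\nabla v,\nabla v)\\
&-\tfrac12\dv(\omega Z)|\nabla v|^2+\tfrac12\dv(\omega|\nabla\phi|^2Z)v^2\Big),
\end{align*}
with space-time divergences. By \eqref{phi}, we have $|D\omega|\le C\eta\omega\sqrt a/\ell$ and $|Zv|\le|Av|+Ca|v|$. Also,
\[
\omega|\phi_t|+\omega|D^2\phi|+|\dv(\omega Z)|\le C\eta\frac{\omega a}\ell,\qquad
|\dv(\omega|\nabla\phi|^2Z)|\le C\eta\frac{\omega a^2}\ell .
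\]
Since $\omega\le1/a$, it follows that
\begin{equation}\label{cross}
\Big|\iint\omega\,Sv\,Av\Big|\le C\eta\,\mathcal E .
\end{equation}
Multiplying $Sv$ by $v/\ell$ and integrating, we obtain
\[
\iint\ell^{-1}|\nabla v|^2\le C\iint\ell^{-1}\big(a^{-1}|Sv|^2+av^2\big).
\]
Together with \eqref{cross} for $\omega=1/(a\ell)$, this gives $\mathcal E\le C\mathcal D+C\eta\mathcal E$. Hence $\mathcal E\le C\mathcal D$ for small $\eta$.

Statement (a) follows, because $|v_t|\le|Av|+C\sqrt a|\nabla v|+Ca|v|$, $\ |D(1/a)|\le C$ and $a^{-2}\le1/(a\ell)$.

Next, $|P_\phi v|^2-|P_\phi^*v|^2=4Sv\,Av$. So \eqref{cross} for $\omega=1/a$ gives
\[
\mathcal M_L^*\le\mathcal M_L+C\eta\mathcal D\le\mathcal M_L+\mu^2\mathcal D,
\]
provided $C\eta\le1/400$. This loss is paid for by the growth of $H$. Indeed, $H(\ell-1)\le(1-1/\ell)a$, so
\[
\mathcal M_L+\iint\frac{|P_\phi v|^2}{a\ell}\le\mathcal M_{L-1},\qquad
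\mathcal N_{L-1}+\iint\frac{av^2}\ell\le\mathcal N_L .
\]
Therefore $\mathcal M_L^*\le\mathcal M_{L-1}+\mu^2\iint av^2/\ell\le\mu^2\mathcal N_L$.
\end{proof}

\begin{thm}\label{neg}
Assume that \eqref{F} holds and \eqref{KO} fails. There is $\alpha_0$, depending only on $f$, $Q$ and $h_0$, such that for $|\alpha|\ge\alpha_0$ every sequence in $W^{2,1}_2(Q)$ satisfying \eqref{seq} obeys
\[
\|y_j\|_{L^2(Q)}\ge e^{(j+1)/2}\quad\text{for all }j\ge0 .
\]
\end{thm}

\begin{proof}
Let $v_j=e^{-\phi}y_j$. We construct $L_j\ge L_*+1+j$ and $\mu_j\in[1/20,1/10]$ such that
\begin{equation}\label{ind}
\mathcal N_{L_j}(v_j)=e^{2L_j},\qquad\mathcal M_{L_j-1}(v_j)\le\mu_j^2\,\mathcal N_{L_j-1}(v_j).
\end{equation}
We will use that $\mathcal N_L(v_j)$ is continuous in $L$ and that
\begin{equation}\label{Nb}
\mathcal N_L(v_j)\le CH(L)\|y_j\|_{L^2(Q)}^2 ,
\end{equation}
which follows from $a\le H(L)(1+\phi)^{p+1}$. In particular, if $\mathcal N_{L'}(v_j)\ge e^{2L'}$, then $\mathcal N_L(v_j)=e^{2L}$ for some $L\ge L'$.

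The quotient $\mathcal M_L(v_0)/\mathcal N_L(v_0)$ does not depend on $\alpha$, and it decreases to $0$ as $L\to\infty$. So, once $L_*$ is fixed, \eqref{ind} holds for $j=0$ with $\mu_0=1/20$ if $|\alpha|$ is large.

Suppose that \eqref{ind} holds up to the index $j$, and take $L=L_j$ in the definition of $\ell$ and $a$. Define
\[
U_1=\kappa a^{-1/2}P_\phi v_{j+1}=\kappa a^{-1/2}e^{-\phi}f(y_j),\qquad U_2=a^{1/2}v_j,\qquad
\varepsilon_j=\frac{\|U_1-U_2\|}{\|U_2\|},
\]
with norms in $L^2(Q)$. Thus $\|U_2\|=e^L$.

\emph{Step 1: $\varepsilon_j^2\le CL_j^{-2\nu}$.} Write $y_j=e^\ell\hat v$, so that $\iint a\hat v^2=1$ and $\mathcal M_L(\hat v)\le1$. Lemma \ref{normal}(a) and Sobolev's inequality in dimension $n+1$ give $\|\hat v/a\|_{L^q}\le C$. We have
\[
\varepsilon_j^2=\iint a^{-1}e^{-2\ell}\,|\kappa f(y_j)-ay_j|^2 .
\]
Fix $m$ with $m(q-2)/2\ge2+(p+1)(q+1)$, and note that $|f(s)|\le C|s|H(\log|s|)$ for all $s\neq0$.

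Where $\ell^{-m}\le|\hat v|\le\ell^m$, we have $\log|y_j|=\ell+O(\log\ell)$. By \eqref{F}, the integrand is then at most $C\ell^{-2\nu}a\hat v^2$.

Where $|\hat v|<\ell^{-m}$, it is at most $Ca\ell^{-2m}\le C\ell^{-2}$.

Where $|\hat v|>\ell^m$, it is at most
\[
Ca\hat v^2\log^{2p+2}|\hat v|\le Ca^{q+1}\ell^{-m(q-2)/2}|\hat v/a|^q\le C\ell^{-2}|\hat v/a|^q .
\]
Integrating these three bounds proves the claim.

Put $\mu_{j+1}=\mu_j(1-\varepsilon_j^2)^{-1/2}$. Since $2\nu>1$, the sum $\sum_{i\le j}\varepsilon_i^2\le C\sum_{i\ge0}(L_*+i)^{-2\nu}$ is small for large $L_*$, uniformly in $j$. We may thus assume that $\varepsilon_j\le1/2$ and $\mu_{j+1}\le1/10$.

\emph{Step 2: the induction.} The definition of $\varepsilon_j$ gives
\[
2\langle U_1,U_2\rangle=\|U_1\|^2+(1-\varepsilon_j^2)\|U_2\|^2\ge2\sqrt{1-\varepsilon_j^2}\;\|U_1\|\,\|U_2\| .
\]
On the other hand, by \eqref{ind} and Lemma \ref{normal}(b),
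\[
\langle U_1,U_2\rangle=\kappa\iint v_{j+1}P_\phi^*v_j\le\mathcal N_L(v_{j+1})^{1/2}\mathcal M_L^*(v_j)^{1/2}
\le\mu_j\,\mathcal N_L(v_{j+1})^{1/2}\|U_2\| .
\]
The sign $\kappa$ has disappeared. Since $\|U_1\|^2=\mathcal M_L(v_{j+1})$, we conclude that
\begin{equation}\label{step}
\mathcal M_L(v_{j+1})\le\mu_{j+1}^2\,\mathcal N_L(v_{j+1}).
\end{equation}
Moreover $\|U_1\|\ge e^L/2$, so
\[
\mathcal N_{L+1}(v_{j+1})\ge\mathcal N_L(v_{j+1})\ge25e^{2L}\ge e^{2(L+1)} .
\]
Hence there is $L_{j+1}\ge L+1$ satisfying the first relation of \eqref{ind}. The second relation follows from \eqref{step} by monotonicity in $L$.

Finally, \eqref{ind} and \eqref{Nb} give $\|y_j\|_{L^2(Q)}^2\ge e^{2L_j}/(CH(L_j))\ge e^{L_j}\ge e^{j+1}$, if $L_*$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Hypothesis \eqref{F} implies \eqref{F2}, so (a) implies (c) by Theorem \ref{pos}. Clearly (c) implies (b) and, with $Y=0$, also (d).

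Suppose that (a) fails. Choose two balls with closures in $(-r,0)\times(\Omega\setminus\overline\theta)$ and with disjoint time projections, on each of which $h_0\not\equiv0$. Let $Q$ be either of them. For any control, the functions $y_j(t,x)=y(t+jr,x)$ satisfy \eqref{seq}, and they belong to $W^{2,1}_2(Q)$ by interior regularity. For $t\ge0$, the set $(t-r,t)\times\Omega$ contains the translate by $(jr,0)$ of one of the two balls, for some integer $j>t/r-1$. So Theorem \ref{neg} gives \eqref{growth}. This contradicts (d), and also (b) with $Y=0$.
\end{proof}

Powers do not satisfy \eqref{F}, but for them a shorter argument is available.

\begin{thm}\label{power}
Let $\beta>1$, $\kappa=\pm1$ and $c>0$, and suppose that
\[
\kappa sf(s)\ge c|s|^{\beta+1}-C,\qquad|f(s)|\le C(1+|s|^\beta).
\]
For $|\alpha|$ large, every sequence in $W^{2,1}_{\beta+1}(Q)$ satisfying \eqref{seq} obeys $\|y_j\|_{L^{\beta+1}(Q)}\ge\exp(\beta^{j+1})$. Consequently, for $h_0$ as in Theorem \ref{main} and $h=\alpha h_0$ with $|\alpha|$ large, every control that is bounded on bounded time intervals gives
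\[
\|y\|_{L^{\beta+1}((t-r,t)\times\Omega)}\ge\exp(\beta^{t/r})\quad\text{for all }t\ge0 .
\]
\end{thm}

\begin{proof}
Let $\varkappa=(\beta+1)/\beta$, and fix $m\ge2$ with $m(\beta-1)\ge2$. Apply the interior $L^\varkappa$ estimate for the heat operator \cite[Chapter IV]{LSU} on a Whitney family of parabolic cylinders of radius comparable to $d$. Summing, we get
\begin{equation}\label{CZ}
\big\|d^{m\beta}(|y_t|+|\Delta y|)+d^{m\beta-1}|\nabla y|\big\|_\varkappa\le C\|d^{m\beta}Py\|_\varkappa+C\|d^{m\beta-2}y\|_\varkappa .
\end{equation}
The last norm is at most $C\|d^my\|_{\beta+1}$. Set
\[
N_j=\|d^my_j\|_{\beta+1},\qquad\Lambda_j=1+\|d^{m\beta}Py_j\|_\varkappa/N_j .
\]
Multiply $Py_{j+1}=f(y_j)$ by $\kappa d^{m(\beta+1)}y_j$ and integrate by parts. H\"older's inequality and \eqref{CZ} give
\[
cN_j^{\beta+1}-C\le\kappa\iint y_{j+1}P^*\big(d^{m(\beta+1)}y_j\big)\le CN_{j+1}\Lambda_jN_j .
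\]
Also $\|d^{m\beta}Py_{j+1}\|_\varkappa\le C(1+N_j^\beta)$. Hence there are constants $N_*,C_1\ge1$ such that $N_j\ge N_*$ implies
\[
N_j^\beta\le C_1\Lambda_jN_{j+1},\qquad\Lambda_{j+1}\le C_1\Lambda_j .
\]
As long as $N_0,\dots,N_{j-1}\ge N_*$, it follows that
\[
\beta^{-j}\log N_j\ge\log N_0-\sum_{i\ge0}\beta^{-i-1}\log(C_1^{i+1}\Lambda_0).
\]
The series converges, and $\Lambda_0$ does not depend on $\alpha$. For large $|\alpha|$ the right side exceeds $\beta+\log N_*$. So the inequality holds for all $j$ by induction, and $N_j\ge\exp(\beta^{j+1})$.

For the controls considered, the solution of \eqref{sys} is global and bounded on bounded time intervals, by the method of steps. The last assertion then follows as in the proof of Theorem \ref{main}.
\end{proof}

\begin{rmq}
Theorems \ref{neg} and \ref{power} use the equation only on the balls $Q+(jr,0)$, $j\ge1$. So a large history cannot be kept bounded by boundary controls either. The same holds for distributed controls and non-instantaneous impulses acting on all of $\Omega$, provided that they are inactive during a fixed window, however short, in each period of length $r$.
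\end{rmq}

\section{Open Problems}\label{s6}
\subsection{Open Problem}
Our targets are bounded trajectories, and the time depends on the data and on $\varepsilon$. Under \eqref{F} and \eqref{KO}, can the history approach every element of $L^2((-r,0)\times\Omega)$ when the time is left free?

\subsection{Open Problem}
Hypothesis \eqref{F} makes $f$ almost linear on each range of large amplitudes. Under a growth bound alone, Theorem \ref{pos} reaches only $|s|\log^{3/2}|s|$. Does its conclusion hold for every locally Lipschitz $f$ with $f(s)=O(|s|\log^2|s|)$?

\end{document}
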